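\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\err}{\mathcal R_{01}}
\newcommand{\cP}{\mathcal P_\gamma}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}

\title{Implicit Bias and Overfitting of\\ Straight-Through Estimators without Saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer binary-activation network trained by the identity straight-through estimator (STE) is known to generalize on large-margin data when the hinge loss is saturated, that is, flat at the largest output of the network. The logistic loss is never saturated: at width $m$, a perfectly classified example still receives an update of relative size $\lambda=e^{-\sqrt m/2}$. We ask whether this exponentially small leak matters, and show that it does at every width. The weights of a wide network converge in direction to the projection of the signed sample mean onto the version space, which has margin zero unless the mean already separates the sample. This direction is on-average model stable. Nevertheless, for $n$ examples with margin $\gamma<1/2$, the worst-case long-run test error tends to exactly $(1-\gamma)/(1+\gamma)$ as $n\to\infty$, for every unsaturated loss, width and initialization. Saturation is therefore necessary as well as sufficient. Overfitting also begins long before the limit is reached. From zero initialization, the worst-case test error of a randomized iterate after $T$ logistic-loss steps is $\widetilde\Theta(\min\{T/n^2,n^{-1/2}\})$ throughout $n\log n\lesssim T\le1/\lambda$, however small $\lambda$ is.
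\end{abstract}

\section{Introduction}
Networks whose activations take only a few values are cheap to evaluate, which makes them attractive when memory and arithmetic are limited \cite{courbariaux2016}. Their output is locally constant in the hidden weights at almost every point. They are therefore trained with a straight-through estimator (STE) \cite{bengio2013}, which in its simplest form back-propagates as though the quantizer were the identity.

Most of the theory of STE concerns optimization or the recovery of a planted network \cite{yin2019,long2021,jeong2026}. Ying \cite{ying2026} recently obtained distribution-free generalization guarantees for a two-layer binary-activation network. They include an on-average stability bound and, for data in the unit ball with margin $\gamma$, the optimal one-pass misclassification rate $1/(\gamma^2n)$. The analysis assumes \emph{saturation}: the network can output values at which the hinge loss is flat. Correctly classified examples then cause no update, and zero-initialized STE is the perceptron.

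Classifiers are usually trained with the logistic (cross-entropy) loss, which is nowhere flat. Since the network of width $m$ has outputs in $[-\sqrt m/2,\sqrt m/2]$, its smallest possible update is $\lambda=e^{-\sqrt m/2}$ times its largest. We call $\lambda$ the \emph{leak}. There are two reasons to expect it to be harmless. It is exponentially small. Moreover, for real-valued linear predictors, updates on correctly classified examples are beneficial: they lead to the maximum-margin separator \cite{soudry2018,nacson2019}, and the test error stays at $\widetilde O(1/(\gamma^2n))$ as training continues \cite{shamir2021}.

In this paper we ask whether the margin guarantee for STE survives the leak. It survives one pass through the data, but not repeated passes, and no width restores it. Fix $\gamma\le1/5$, start from zero, and return a uniformly chosen one of the first $T$ logistic-loss iterates. Its expected test error, in the worst case over distributions with margin $\gamma$, is
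\[
\begin{cases}
\widetilde\Theta(T/n^2),& n\log n\lesssim T\le \min\{n^{3/2},1/\lambda\},\\[1mm]
\widetilde\Theta(n^{-1/2}),& n^{3/2}\le T\le 1/\lambda,\\[1mm]
\dfrac{1-\gamma}{1+\gamma}+o(1),& n\to\infty,\quad \lambda T/n^2\to\infty.
\end{cases}
\]
Here $\widetilde\Theta$ hides powers of $\log n$ and constants depending on $\gamma$. The training error is $O(\lambda+1/T)$ in all three regimes. With the saturated hinge loss, the test error is $\widetilde O(1/n)$ in all three.

The mechanism is as follows. The leak moves the weights along the signed sample mean, and mistakes return them to the version space. They consequently end up on its boundary. There, a training point can owe its correct label entirely to its own leaked updates, which a test point has not received. Our contributions are the following.
\begin{enumerate}
\item We identify the implicit bias of identity STE for every unsaturated convex nonincreasing loss and every initialization, with a nonasymptotic rate (Theorem~\ref{thm:bias}). The limiting direction has on-average model stability $4/(\gamma^2\sqrt n)$, uniformly in the leak (Theorem~\ref{thm:stability}).

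\item We determine the worst-case long-run test error, including its constant (Theorem~\ref{thm:longrun}). It is $(1-\gamma)/(1+\gamma)+o(1)$ for every $\lambda>0$, which is worse than guessing when $\gamma<1/3$. One distribution attains it for all unsaturated losses, widths, step sizes and initializations.

\item We determine the worst-case test error for $T\le1/\lambda$ up to logarithmic factors (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Ordinary sample compression does not apply, because every example moves the weights. We combine an approximate compression bound with an estimate of the time that training points spend close to the decision boundary.
\end{enumerate}

\subsection{Further discussion of related work}
\paragraph{Straight-through dynamics.}
The link between identity STE and the perceptron appears in Long, Yin, and Xin \cite{long2021}. Our model and the reduction to one aggregate vector follow Ying \cite{ying2026}, which is the closest earlier work. Eamaz \cite{eamaz2026b} showed that whether the error signal can vanish governs whether STE training comes to rest. For wide three-layer networks, Eamaz \cite{eamaz2026a} derived a decay law for the cross-entropy and showed that bounded scores end it when $\log T$ is of order $\sqrt m$. This is the time scale $1/\lambda$ that appears here. Those results describe the loss being optimized, whereas we study the gap between training and test error.

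\paragraph{Implicit bias and overfitting.}
Gradient methods on the logistic loss maximize the margin of linear predictors \cite{soudry2018,nacson2019}, and Shamir \cite{shamir2021} proved that they do not overfit large-margin data along the way. Other tails of the loss \cite{ji2020} and penalties on the logits \cite{beck2026} can select other directions. In our setting the loss is the usual one, and the change comes from the bounded forward pass. Multi-pass SGD is known to overfit for suitably constructed nonsmooth convex losses \cite{vansover2025}. Coordinates unseen by the sample, which we also use, are a familiar device in lower bounds for convex learning \cite{shalev2010}.

\paragraph{Leaky perceptrons and the mean classifier.}
Perceptron updates with a leak, and the corresponding leaky-ReLU loss, have been used deliberately to tolerate label noise \cite{bylander1994,diakonikolas2019}. The extreme case $\lambda=1$ gives the mean classifier associated with the unhinged loss \cite{vanrooyen2015}. Long and Servedio \cite{long2022} showed that it can be no better than guessing on separable data. That classifier fails already on the training set. We show that an equally bad test error persists as $\lambda\to0$, where the training error vanishes.

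\section{Two-layer model and leaky aggregate dynamics}
For an even width $m$, let
\[
f_W(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\1_{\{w_j^\top x>0\}},
\]
where half of the fixed signs $a_j$ are $+1$ and half are $-1$. Then $|f_W|\le A:=\sqrt m/2$. We write $z=yx$ for the signed version of an example $(x,y)\in\R^d\times\{-1,+1\}$. All vector norms are Euclidean.

\begin{assumption}[Margin]\label{ass:margin}
There are a unit vector $u_\star$ and $\gamma>0$ such that $\norm z\le1$ and $u_\star^\top z\ge\gamma$ almost surely.
\end{assumption}

This assumption is in force throughout, and $\cP$ denotes the class of distributions satisfying it, in any finite dimension. Inputs of norm at most $R$ are covered by rescaling and replacing $\gamma$ with $\gamma/R$.

Let $\ell$ be convex and nonincreasing, and fix a selection $\beta(s)\in-\partial\ell(s)$ with $\beta(0)>0$. The function $\beta$ is nonnegative and nonincreasing. Given an i.i.d.\ sample $S$ of size $n$, independent uniform indices $I_t\in[n]$, and a step size $\eta>0$, identity STE performs
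\begin{equation}\label{eq:ste}
w_{j,t+1}=w_{j,t}+\eta\,\beta\big(y_{I_t}f_{W_t}(x_{I_t})\big)\frac{a_j}{\sqrt m}z_{I_t}.
\end{equation}
The initialization $W_1$ is arbitrary and fixed. An independent random initialization is handled by conditioning. Define
\[
\lambda=\frac{\beta(A)}{\beta(-A)},\qquad
\kappa=\frac{\beta(0)}{\beta(-A)},\qquad
B=\frac{\sqrt m\max_j\norm{w_{j,1}}}{\eta\beta(-A)},\qquad D=1+2B.
\]
The loss is \emph{saturated} if $\lambda=0$. The hinge loss of \cite{ying2026} has $\lambda=0$ and $\kappa=1$. The logistic loss has $\beta(s)=1/(1+e^s)$, so $\lambda=e^{-\sqrt m/2}$ and $\kappa\ge1/2$. The test error is $\err(W)=\Pr\{yf_W(x)\le0\}$, and $\widehat{\mathcal R}_{01}(W)$ is its empirical counterpart on $S$.

\begin{proposition}[Leaky aggregate recursion]\label{prop:reduction}
We have $w_{j,t}=w_{j,1}+\eta\beta(-A)a_ju_t/\sqrt m$, where
\begin{equation}\label{eq:recursion}
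u_1=0,\qquad u_{t+1}=u_t+c_tz_{I_t},\qquad
c_t=\frac{\beta(y_{I_t}f_{W_t}(x_{I_t}))}{\beta(-A)}\in[\lambda,1].
\end{equation}
For every example with $\norm x\le1$,
\begin{equation}\label{eq:outputs}
u_t^\top z>B\ \Longrightarrow\ yf_{W_t}(x)=A,
\qquad
u_t^\top z<-B\ \Longrightarrow\ yf_{W_t}(x)=-A.
\end{equation}
If $W_1=0$, then $B=0$, and $c_t$ equals $\lambda$, $\kappa$ or $1$ according as $u_t^\top z_{I_t}$ is positive, zero or negative.
\end{proposition}

\begin{proof}
Summing \eqref{eq:ste} gives the representation. If $u_t^\top x>B$, then $w_{j,t}^\top x$ has the sign of $a_j$ for every $j$, so $f_{W_t}(x)=A$. If $u_t^\top x<-B$, the signs are reversed and $f_{W_t}(x)=-A$. This proves \eqref{eq:outputs}. If $W_1=0$ and $u_t^\top x=0$, no unit is active and the output is zero.
\end{proof}

From zero initialization, \eqref{eq:recursion} is thus stochastic subgradient descent on the convex latent loss $(-u^\top z)_+-\lambda(u^\top z)_+$. The next lemma extends Novikoff's argument \cite{novikoff1962} to allow for the leak.

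\begin{lemma}[Total update mass]\label{lem:mass}
For every index sequence and every $t$,
\[
H_t:=\sum_{s=1}^tc_s\le\frac{2\lambda t}{\gamma}+\frac D{\gamma^2}.
\]
\end{lemma}

\begin{proof}
If $u_s^\top z_{I_s}>B$, then $c_s=\lambda$ and $\norm{u_{s+1}}\le\norm{u_s}+\lambda$. Otherwise $\norm{u_{s+1}}^2\le\norm{u_s}^2+Dc_s$. Since $(p+\sqrt q)^2+r\le(p+\sqrt{q+r})^2$ for $p,q,r\ge0$, induction gives $\norm{u_{t+1}}\le\lambda t+\sqrt{DH_t}$. Hence
\[
\gamma H_t\le u_\star^\top u_{t+1}\le\lambda t+\sqrt{DH_t}\le\lambda t+\frac{\gamma H_t}2+\frac D{2\gamma}.\qedhere
\]
\end{proof}

\begin{corollary}[Training error and one-pass test error]\label{cor:training}
If $\tau$ is uniform on $[T]$ and independent of the run, then
\begin{equation}\label{eq:training}
\E\widehat{\mathcal R}_{01}(W_\tau)\le\frac1\kappa\left(\frac{2\lambda}\gamma+\frac D{\gamma^2T}\right).
\end{equation}
If instead $I_t=t$ and $T=n$, the same bound holds for $\E\err(W_\tau)$.
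\end{corollary}

\begin{proof}
A round in which the network makes a mistake has $c_t\ge\kappa$, so there are at most $H_T/\kappa$ such rounds. The conditional probability of a mistake in round $t$ is $\widehat{\mathcal R}_{01}(W_t)$ for uniform indices, and $\err(W_t)$ in a single pass.
\end{proof}

For the logistic loss with $W_1=0$ and $m\ge4\log^2n$, one pass therefore attains the optimal order $1/(\gamma^2n)$. The rest of the paper concerns uniform indices, for which examples are reused.

\section{Implicit bias and stability of the limiting direction}
Assume $\lambda>0$. Let $\mu_S=\frac1n\sum_iz_i$, and let $v_S$ be the point of smallest norm in the compact convex set
\[
\mathcal Z_S=\Big\{\frac1n\sum_{i=1}^n\alpha_iz_i:\ \alpha\in[\lambda,1]^n\Big\}.
\]
From now on, $\alpha=\alpha(S)$ denotes the admissible coefficient vector of smallest norm representing $v_S$, and $\bar\alpha=\frac1n\sum_i\alpha_i$. Minimality of $v_S$ gives
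\begin{equation}\label{eq:variational}
v_S^\top(g-v_S)\ge0\qquad\text{for all }g\in\mathcal Z_S.
\end{equation}
Varying one coefficient at a time, we obtain
\begin{equation}\label{eq:kkt}
v_S^\top z_i>0\ \Longrightarrow\ \alpha_i=\lambda,
\qquad
v_S^\top z_i<0\ \Longrightarrow\ \alpha_i=1.
\end{equation}
Since $\lambda\mu_S\in\mathcal Z_S$, we also have
\begin{equation}\label{eq:size}
\gamma\lambda\le\gamma\bar\alpha\le u_\star^\top v_S\le\norm{v_S}\le\lambda.
\end{equation}
In particular, $\hat v_S=v_S/\norm{v_S}$ is well defined.

\begin{theorem}[Implicit bias of unsaturated STE]\label{thm:bias}
For every $t\ge1$,
\begin{equation}\label{eq:bias}
\E\big[\norm{u_{t+1}-tv_S}^2\mid S\big]\le\frac{3D\lambda t}\gamma+\frac{D^2}{\gamma^2}.
\end{equation}
Consequently, for $0<\delta\le1$,
\begin{equation}\label{eq:tail}
\Pr\big\{\norm{u_{t+1}-tv_S}+B\ge\delta\lambda t\mid S\big\}\le\frac{16D}{\gamma\delta^2\lambda t}.
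\end{equation}
If $\lambda<\gamma/n$, then $v_S/\lambda$ is the Euclidean projection of $\mu_S$ onto the version space
\[
\{u:\ u^\top z_i\ge0\text{ for all }i\in[n]\}.
\]
In that case $\min_iv_S^\top z_i=0$, unless $\mu_S^\top z_i>0$ for all $i$.
\end{theorem}

\begin{proof}
Write $v=v_S$ and $r_t=u_t-(t-1)v$. Let $c_{t,i}$ be the value that $c_t$ would take if $I_t=i$, and put
\[
\bar c_t=\frac1n\sum_ic_{t,i},\qquad g_t=\frac1n\sum_ic_{t,i}z_i\in\mathcal Z_S.
\]
With $\E_t$ denoting expectation over $I_t$,
\[
\E_t\norm{r_{t+1}}^2=\norm{r_t}^2+2u_t^\top(g_t-v)-2(t-1)v^\top(g_t-v)+\E_t\norm{c_tz_{I_t}-v}^2.
\]
By \eqref{eq:variational}, the third term is nonpositive, and the last is at most $\E_tc_t^2-\norm v^2\le\bar c_t$. By \eqref{eq:outputs}, $(c_{t,i}-\alpha_i)u_t^\top z_i\le0$ whenever $|u_t^\top z_i|>B$. Hence $u_t^\top(g_t-v)\le B(\bar c_t+\bar\alpha)$. Summing over rounds gives
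\[
\E[\norm{r_{t+1}}^2\mid S]\le D\,\E[H_t\mid S]+2B\bar\alpha t.
\]
Lemma~\ref{lem:mass} and $\bar\alpha\le\lambda/\gamma$ now prove \eqref{eq:bias}.

For \eqref{eq:tail}, we may assume that its right side is less than one. Then $B\le\delta\lambda t/2$, and the right side of \eqref{eq:bias} is at most $4D\lambda t/\gamma$. Markov's inequality gives the claim.

If $\lambda<\gamma/n$, then $\alpha_i\le n\bar\alpha\le n\lambda/\gamma<1$. By \eqref{eq:kkt}, $v$ lies in the version space. Furthermore,
\[
\frac v\lambda=\mu_S+\sum_i\frac{\alpha_i-\lambda}{n\lambda}z_i,
\]
where the coefficients are nonnegative and vanish when $v^\top z_i>0$. These are the optimality conditions for the projection. If all $v^\top z_i$ are positive, the display gives $v=\lambda\mu_S$, which proves the last assertion.
\end{proof}

\begin{remark}
The proof uses the quadratic potential of Blackwell approachability \cite{blackwell1956}, and a limiting velocity of minimal norm is familiar from the theory of nonexpansive maps \cite{pazy1971}. For the logistic loss, the projection formula applies once $m>4\log^2(n/\gamma)$. Beyond that width, the limiting direction does not depend on $m$.
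\end{remark}

By Proposition~\ref{prop:reduction} and Theorem~\ref{thm:bias}, $W_t/\lVert W_t\rVert_F$ converges in probability to the matrix with rows $a_j\hat v_S/\sqrt m$. This matrix is an isometric image of $\hat v_S$, so the following bound on on-average model stability \cite{lei2020} applies to it as well. Let $S^{(i)}$ be $S$ with its $i$th example replaced by an independent copy.

\begin{theorem}[Stability of the limiting direction]\label{thm:stability}
For every $\lambda>0$,
\[
\Big(\E\,\frac1n\sum_{i=1}^n\norm{\hat v_S-\hat v_{S^{(i)}}}^2\Big)^{1/2}\le\frac4{\gamma^2\sqrt n}.
\]
\end{theorem}

\begin{proof}
We begin as in the stability argument for regularized risk minimization \cite{bousquet2002}. Use primes for quantities belonging to $S^{(i)}$. For $j\ne i$, \eqref{eq:kkt} gives $(\alpha_j-\alpha_j')(v-v')^\top z_j\le0$. Hence
\[
\norm{v-v'}^2\le\frac1n(\alpha_iz_i-\alpha_i'z_i')^\top(v-v'),
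\]
and so $\norm{v-v'}\le(\alpha_i+\alpha_i')/n$. By \eqref{eq:size},
\[
\norm{\hat v-\hat v'}\le\frac{2\norm{v-v'}}{\norm v}\le\frac{2(\alpha_i+\alpha_i')}{n\lambda\gamma}.
\]
The variables $\alpha_i$ and $\alpha_i'$ have the same law, and $\sum_i\alpha_i^2\le(n\bar\alpha)^2\le(n\lambda/\gamma)^2$. Squaring and averaging therefore gives the bound $16/(\gamma^4n)$.
\end{proof}

\section{Long-run misclassification error}
We first bound the number of training points on which the limiting direction has a small margin.

\begin{lemma}[Small-margin fraction]\label{lem:fraction}
Let $\lambda>0$ and $0\le\theta<\gamma$. The set $\mathcal I=\{i:\hat v_S^\top z_i\le\theta\}$ satisfies
\[
\frac{|\mathcal I|}n\le\frac{1-\gamma}{1+\gamma-2\theta}.
\]
\end{lemma}

\begin{proof}
Put $q_i=\alpha_i/(n\bar\alpha)$ and $q=\sum_{i\in\mathcal I}q_i$. For $i\notin\mathcal I$ we have $\alpha_i=\lambda$, so $q_i\le1/n$. Thus $q\ge|\mathcal I|/n$.

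Let $h=u_\star-(u_\star^\top\hat v_S)\hat v_S$. Since $0\le u_\star^\top\hat v_S\le1$, we have $h^\top z_i\ge\gamma-\theta$ for $i\in\mathcal I$. The vector $2h-u_\star$ is a reflection of $u_\star$ and has unit length, so $h^\top z_i\ge(\gamma-1)/2$ for all $i$. Finally, $h$ is orthogonal to $v_S$, and therefore
\[
0=\sum_iq_ih^\top z_i\ge q(\gamma-\theta)-(1-q)\frac{1-\gamma}2.
\]
Solving for $q$ completes the proof.
\end{proof}

\begin{theorem}[Exact worst-case long-run error]\label{thm:longrun}
Let $0<\gamma<1/2$. There is a constant $C$, depending only on $\gamma$, such that the following hold for all $n\ge C$ and $t\ge1$, all losses and widths with $\lambda>0$, and all step sizes and initializations.
\begin{enumerate}
\item[(i)] For every distribution in $\cP$,
\[
\E\err(W_{t+1})\le\frac{1-\gamma}{1+\gamma}+\frac6{n^{1/4}}+\frac{CD\sqrt n}{\lambda t}.
\]
\item[(ii)] For one distribution in $\cP$, which has unit-norm inputs and depends only on $n$ and $\gamma$,
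\[
\E\err(W_{t+1})\ge\frac{1-\gamma}{1+\gamma}-3\sqrt{\frac{\log n}n}-\frac{CDn^2}{\lambda t}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\theta=n^{-1/4}$, which is at most $\gamma/2$ for large $n$. For an $L$-Lipschitz function $\psi$, symmetrization and contraction \cite[Chapters 3 and 5]{mohri2018} give
\[
\E\sup_{\norm v\le1}\Big[\E_z\psi(v^\top z)-\frac1n\sum_i\psi(v^\top z_i)\Big]\le\frac{2L}{\sqrt n}.
\]
Take $\psi$ equal to $1$ below $\theta/2$, equal to $0$ above $\theta$, and linear in between. Lemma~\ref{lem:fraction} yields
\[
\E\Pr\nolimits_z\{\hat v_S^\top z\le\theta/2\}
\le\frac{1-\gamma}{1+\gamma-2\theta}+\frac4{\theta\sqrt n}
\le\frac{1-\gamma}{1+\gamma}+6\theta.
\]
Put $\delta=\gamma\theta/2$. If $\hat v_S^\top z>\theta/2$, then $v_S^\top z>\delta\lambda$ by \eqref{eq:size}. Outside the event in \eqref{eq:tail}, every such point has $u_{t+1}^\top z>B$ and is classified correctly. This proves (i).

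(ii) Work in $\R^2\oplus\R^{n^2}$, and let $e_1,\ldots,e_{n^2}$ be the standard basis of the second summand. In the first summand, set
\[
\va=\big(\gamma,\sqrt{1-\gamma^2}\big),\qquad
\vb=\Big(\gamma,-\gamma\sqrt{\tfrac{1+\gamma}{1-\gamma}}\Big).
\]
Then $\va^\top\vb=-\gamma$ and $\norm\vb^2=2\gamma^2/(1-\gamma)<1$. Define
\[
\varepsilon=\sqrt{1-\norm\vb^2},\qquad p_0=\frac{2\gamma}{1+\gamma},\qquad p=p_0+\sqrt{\frac{\log n}n}.
\]
Let $z=\va$ with probability $p$. Otherwise let $z=\vb+\varepsilon e_J$, with $J$ uniform on $[n^2]$. Draw an independent uniform label $y$ and set $x=yz$. The first coordinate vector separates this distribution with margin $\gamma$.

Let $\hat p$ be the fraction of the sample equal to $\va$. By Hoeffding's inequality, with probability at least $1-n^{-1/2}$ we have $\hat p-p_0\ge\frac12\sqrt{\log n/n}\ge1/(\gamma n)$. On this event,
\[
\mu_S^\top\vb=-\gamma\hat p+(1-\hat p)\norm\vb^2=-(\gamma+\norm\vb^2)(\hat p-p_0)\le-\frac1n.
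\]
We claim that then
\begin{equation}\label{eq:negative}
v_S^\top\vb\le-\frac{\lambda\varepsilon^2}n.
\end{equation}
Suppose otherwise. A training point $z_i=\vb+\varepsilon e_j$ has $v_S^\top e_j\ge\lambda\varepsilon/n$, and hence $v_S^\top z_i>0$. By \eqref{eq:kkt}, all such points have $\alpha_i=\lambda$. Thus $v_S=\lambda\mu_S+s\va$ for some $s\ge0$, which gives $v_S^\top\vb\le-\lambda/n$. This contradiction proves \eqref{eq:negative}.

Apply \eqref{eq:tail} with $\delta=\varepsilon^2/n$. Outside a further event of probability at most $CDn^2/(\lambda t)$, we get $u_{t+1}^\top\vb<-B$. The vector $u_{t+1}$ is orthogonal to every $e_j$ that does not occur in the sample. By \eqref{eq:outputs}, all corresponding points $\vb+\varepsilon e_j$ are misclassified. Their total probability is at least $(1-p)(1-1/n)$. Since $1-p_0=(1-\gamma)/(1+\gamma)$, this proves (ii).
\end{proof}

\begin{corollary}[Saturation is necessary and sufficient]\label{cor:dichotomy}
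Fix the loss, the width and the step size, and let $W_1=0$ and $0<\gamma<1/2$. Then
\[
\lim_{n\to\infty}\ \sup_{\cP}\ \limsup_{t\to\infty}\E\err(W_t)=
\begin{cases}
0,&\lambda=0,\\[1mm]
\dfrac{1-\gamma}{1+\gamma},&\lambda>0.
\end{cases}
\]
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:saturated} when $\lambda=0$, and Theorem~\ref{thm:longrun} when $\lambda>0$.
\end{proof}

\begin{remark}[Stability and classification error]
Consider the logistic loss on the distribution in (ii), with $m$ and $n$ large. The long-run training error is at most $4\lambda/\gamma$ by \eqref{eq:training}. The limiting direction is stable by Theorem~\ref{thm:stability}. Yet the gap between test and training error approaches $(1-\gamma)/(1+\gamma)$. Model stability of the limit therefore does not control the classification error of STE, even after normalizing the weights and assuming a large margin.
\end{remark}

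\section{Sharp misclassification rates at finite horizons}
In this section $W_1=0$, $\kappa\ge1/2$, $\lambda>0$ and $n\le T\le1/\lambda$. For the logistic loss, the last condition reads $n\le T\le e^{\sqrt m/2}$. Let $K=T/n$ be the number of epochs, and let $\tau$ be independent and uniform on $[T]$.

Here $\err(W_t)=\Pr_z\{u_t^\top z\le0\}$, and round $t$ is a mistake exactly when $u_t^\top z_{I_t}\le0$. By Lemma~\ref{lem:mass}, the first $T$ rounds contain at most
\[
M=\lfloor6/\gamma^2\rfloor
\]
mistakes. Each iterate thus depends strongly on at most $M$ examples and weakly on all others. The first lemma gives a generalization bound for such vectors. It relaxes sample compression \cite{littlestone1986}, using a moment argument of the kind applied to stable compression schemes in \cite{zhivotovskiy2017}.

\begin{lemma}[Approximate compression]\label{lem:compression}
Fix $E\subset[n]$ with $|E|\le n/2$ and an integer $1\le k\le n/2$. Suppose that $U(S)\in\R^d$ moves by at most $\Delta$ whenever one example with index outside $E$ is replaced. Then, with probability at least $1-(n+1)e^{-k}$,
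\[
\Pr\nolimits_z\{U(S)^\top z\le0\}\le\frac{2e}n\Big(k+\#\{i:U(S)^\top z_i\le2k\Delta\}\Big).
\]
\end{lemma}

\begin{proof}
Write $\rho(S)$ for the left side and $N(S)$ for the count on the right. Choose a uniform $k$-subset $J$ of $[n]\setminus E$, and form $S'$ by replacing the examples indexed by $J$ with fresh ones. Then $S'$ is an i.i.d.\ sample independent of $J$. For $0\le r\le n$,
\[
\E\big[\rho(S)^k\1_{\{N(S)=r\}}\big]
=\Pr\{N(S)=r,\ U(S)^\top z_j'\le0\text{ for all }j\in J\}.
\]
Since $\norm{U(S)-U(S')}\le k\Delta$, on this event the set $G=\{i:U(S')^\top z_i'\le k\Delta\}$ contains $J$ and has at most $r+k$ elements. The set $G$ is independent of $J$, so the probability is at most $(2(r+k)/n)^k$. Markov's inequality gives
\[
\Pr\{N(S)=r,\ \rho(S)>2e(r+k)/n\}\le e^{-k}.
\]
Sum over $r$.
\end{proof}

To use this bound, we must count training points with a small positive margin. Between mistakes, each margin is a random walk. Either its drift or its fluctuations will move it out of a narrow window.

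\begin{lemma}[Time near the boundary]\label{lem:occupation}
Let $\xi_t\in[-1,1]$ be identically distributed, with mean $\nu$ and second moment $s^2>0$. Let $(X_t)$ be a real process such that $\xi_t$ is independent of $X_t$ and, almost surely, $X_{t+1}=X_t+\xi_t$ for all but at most $M$ values of $t\le T$. For $L\ge1$, put $\Lambda=|\nu|/L+s^2/L^2$. Then, with an absolute constant $C$,
\[
\E\#\{t\le T:X_t\le L\}\le C\,\E\#\{t\le T:X_t\le0\}+\frac{C(M+1)}\Lambda.
\]
\end{lemma}

\begin{proof}
We use $1-r+r^2/3\le e^{-r}\le1-r+r^2$ for $|r|\le1$. If $\nu\le s^2/(6L)$, choose $\theta=1/L$. Then
\[
\E e^{-\theta\xi_t}-1\ge-\frac\nu L+\frac{s^2}{3L^2}\ge\frac\Lambda7.
\]
If $\nu>s^2/(6L)$, choose $\theta=1/(12L)$. Then
\[
1-\E e^{-\theta\xi_t}\ge\theta\nu-\theta^2s^2\ge\frac\nu{24L}\ge\frac\Lambda{168}.
\]
Fix a bounded $C^2$ function $\Phi$ with bounded first and second derivatives that equals $e^{-r}$ for $r\ge-1$. Set $\phi(x)=\Phi(\theta x)$ in the first case and $\phi(x)=-\Phi(\theta x)$ in the second. Let $\mathcal L\phi(x)=\E\phi(x+\xi_t)-\phi(x)$. For $x>0$,
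\[
\mathcal L\phi(x)=e^{-\theta x}\big|\E e^{-\theta\xi_t}-1\big|\ge\frac\Lambda{168e}\1_{\{x\le L\}}.
\]
For $x\le0$, Taylor's formula gives $\mathcal L\phi(x)\ge-C\Lambda$. On the other hand, telescoping over the rounds with $X_{t+1}=X_t+\xi_t$ gives
\[
\E\sum_{t\le T}\mathcal L\phi(X_t)=\E\sum_{t\le T}\big[\phi(X_t+\xi_t)-\phi(X_t)\big]\le2(M+1)\sup|\Phi|.
\]
Combining these three estimates proves the lemma.
\end{proof}

The margin assumption ensures that few points have small fluctuations or small drift.

\begin{lemma}[Few slowly moving points]\label{lem:spread}
For a distribution $Q$ of signed examples satisfying Assumption~\ref{ass:margin}, let $s_Q(z)^2=\int(z^\top z')^2\,dQ(z')$. Then, for every $\varepsilon>0$,
\begin{equation}\label{eq:spread}
Q\{s_Q\le\varepsilon\}\le\varepsilon^2/\gamma^4.
\end{equation}
If $n\ge2$ and $z_1,\ldots,z_n$ are i.i.d.\ from $Q$, then, for $r\ge1$ and an absolute constant $C$,
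\begin{equation}\label{eq:smallball}
\Pr\Big\{\Big|\sum_{j=1}^nz_j^\top z_1\Big|\le r\Big\}\le\frac{Cr}{\gamma^2\sqrt n}.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=\{s_Q\le\varepsilon\}$ and $q=Q(G)$. The margin assumption and Cauchy--Schwarz give
\[
q^2\gamma^2\le\Big\lVert\int_Gz\,dQ\Big\rVert^2=\int_G\int_Gz^\top z'\,dQ(z')\,dQ(z)\le q^{3/2}\varepsilon.
\]
This proves \eqref{eq:spread}. Integrating that bound gives $\int s_Q^{-1}\,dQ\le2/\gamma^2$.

Condition on $z_1$, and write $s=s_Q(z_1)\le1$ and $Y=\sum_{j\ge2}z_j^\top z_1$. It suffices to show that $\Pr\{|Y|\le2r\mid z_1\}\le Cr/(s\sqrt n)$. This is trivial if $8r>(n-1)s$, so assume the contrary. Let $\sigma^2$ be the variance of one summand. If $\sigma\ge s/2$, the claim follows from the Berry--Esseen theorem, because the third absolute central moment is at most $2\sigma^2$. If $\sigma<s/2$, then $|\E[Y\mid z_1]|\ge(n-1)s/2$, and Chebyshev's inequality bounds the probability by $4/(n-1)$.
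\end{proof}

\begin{theorem}[Finite-horizon upper bound]\label{thm:upper}
There is a constant $C$, depending only on $\gamma$, such that for $n\ge C$, $n\le T\le1/\lambda$, and every distribution in $\cP$,
\[
\E\err(W_\tau)\le C(\log n)^5\min\Big\{\frac T{n^2},\frac1{\sqrt n}\Big\}.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\gamma$. By Chernoff's bound, with probability at least $1-1/n$ no index occurs more than $\bar N=6K\log n$ times in the first $T$ rounds. Condition on such an index sequence and fix $t\le T$. The iterate has the form
\[
u_t=\lambda\sum_{s<t}z_{I_s}+\sum_{j=1}^Mb_jz_{i_j},
\qquad i_j\in[n],\quad b_j\in\{0,\kappa-\lambda,1-\lambda\}.
\]
For each of the at most $(3n)^M$ fixed choices of $(i_j,b_j)_{j\le M}$, the right side satisfies the hypothesis of Lemma~\ref{lem:compression} with $E=\{i_1,\ldots,i_M\}$ and $\Delta=2\lambda\bar N$. Set
\[
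k=\lceil(M+2)\log(3n)\rceil,\qquad L=4k\bar N,
\]
so that $K\le L\le CK\log^2n$. A union bound over these choices has failure probability at most $1/n$. Removing the conditioning gives
\begin{equation}\label{eq:compressed}
\E\err(W_t)\le\frac{C\log n}n+\frac{2e}n\sum_{i=1}^n\Pr\{u_t^\top z_i\le\lambda L\}.
\end{equation}

Now condition on $S$ instead. For each $i$, apply Lemma~\ref{lem:occupation} to $X_t=u_t^\top z_i/\lambda$ and $\xi_t=z_{I_t}^\top z_i$. The relevant moments are
\[
\nu_i=\frac1n\sum_jz_j^\top z_i,\qquad s_i^2=\frac1n\sum_j(z_j^\top z_i)^2>0.
\]
Averaged over $i$, the expected time with $X_t\le0$ is the expected number of mistakes, which is at most $M$. Each occupation time is also at most $T$. Averaging \eqref{eq:compressed} over $t$ therefore gives
\begin{equation}\label{eq:master}
\E\err(W_\tau)\le\frac{C\log n}n+C\,\E\,\frac1n\sum_{i=1}^n\min\Big\{1,\frac{L^2}{Ts_i^2},\frac L{T|\nu_i|}\Big\}.
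\end{equation}

We bound the last term in two ways, using
\[
\int_0^1\min\{1,r/x\}\,dx\le r(1+\log n)\qquad\text{for }r\ge1/n.
\]
First, \eqref{eq:spread} for the empirical distribution gives
\[
\frac1n\sum_i\min\Big\{1,\frac{L^2}{Ts_i^2}\Big\}
\le\int_0^1\min\Big\{1,\frac{L^2}{\gamma^4Tx}\Big\}dx
\le\frac{CT\log^5n}{n^2}.
\]
Second, $T|\nu_i|=K|\sum_jz_j^\top z_i|$, so \eqref{eq:smallball} gives
\[
\E\min\Big\{1,\frac L{T|\nu_i|}\Big\}
\le\int_0^1\min\Big\{1,\frac{CL}{Kx\sqrt n}\Big\}dx
\le\frac{C\log^3n}{\sqrt n}.
\]
Substituting the smaller bound into \eqref{eq:master} completes the proof.
\end{proof}

Both terms in the minimum are attained, with constants that do not depend on the leak.

\begin{theorem}[Finite-horizon lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. If $\gamma\le1/5$, $n\ge C$ and $Cn\log n\le T\le1/\lambda$, then some distribution in $\cP$, in dimension $2n+2$, satisfies
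\[
\E\err(W_\tau)\ge c\min\Big\{\frac T{n^2},\frac1{\sqrt n}\Big\}.
\]
\end{theorem}

\begin{proof}
We make the common margin of a cluster drift slowly through zero. For a while, the training points in the cluster are protected by their own leaked updates, so no mistake corrects the drift.

\emph{Construction.} Put
\[
\omega=\frac{1000}{\min\{K,\sqrt n\}},\qquad \delta=\frac{\lambda\omega T}{2\kappa}\le\omega.
\]
For large $C$ we have $\omega\le1/12$. In the first summand of $\R^2\oplus\R^{2n}$, let
\[
\va=\tfrac14(3,-1),\qquad \va'=\tfrac14(3,\delta),\qquad \vb=\tfrac14(0,1).
\]
Let $z$ equal $\va$, $\va'$ or $\vb+e_J/4$ with probabilities $\frac13+\omega$, $\frac13$ and $\frac13-\omega$, respectively. Here $e_J$ is a uniformly chosen basis vector of the second summand. As before, $x=yz$ for an independent uniform label $y$. The unit vector $(3/5,4/5)$ gives margin $1/5$.

For $t\ge2$, define
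\[
\tilde u_t=\kappa\va'+\lambda\sum_{2\le s<t}z_{I_s},
\qquad
X_t=\frac{16\,\vb^\top\tilde u_t}\lambda=\frac{\omega T}2+\sum_{2\le s<t}\xi_s,
\]
where $\xi_s=16\,\vb^\top z_{I_s}\in\{-1,\delta,1\}$. If $z_{I_1}=\va'$, then $u_t=\tilde u_t$ up to and including the round of the next mistake. For $t\le T$ we always have $\tilde u_t^\top\va'>0$ and
\[
16\,\tilde u_t^\top\va\ge\kappa(9-\delta)-\lambda T>0.
\]
For a training point $z_i$ of the third type,
\begin{equation}\label{eq:protected}
16\,\tilde u_t^\top z_i/\lambda\ge X_t+N_i(t),\qquad N_i(t)=\#\{2\le s<t:I_s=i\}.
\end{equation}

\emph{A good event.} Let $\nu=\E[\xi_s\mid S]$, whose expectation is $-2\omega+\delta/3$. Let $t_0$ be the first time at which $X_t\le-K/64$, and put $h=\lfloor K/(384\omega)\rfloor$. Consider the following events:
\begin{enumerate}
\item[(a)] $-3\omega\le\nu\le-\omega$;
\item[(b)] $|X_t-X_2-(t-2)\nu|\le\omega T/16$ for $2\le t\le T$;
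\item[(c)] $N_i(t)\ge K/16$ for all $i$ and all $t\ge T/8$;
\item[(d)] if $t_0<\infty$, then $|X_{t_0+j}-X_{t_0}-j\nu|\le K/128$ for $0\le j\le h$.
\end{enumerate}
Chebyshev's inequality bounds the failure probability of (a) by $4/(n\omega^2)$. Conditionally on $S$, Kolmogorov's maximal inequality bounds that of (b) by $256/(T\omega^2)$. For large $C$, Chernoff's bound shows that (c) fails with probability at most $1/n$. The strong Markov property and Kolmogorov's inequality bound the failure probability of (d) by $128^2h/K^2\le43/(K\omega)$. Since $T\omega^2\ge n\omega^2\ge10^6$ and $K\omega\ge10^3$, these bounds sum to less than $1/12$. With probability at least $1/4$, therefore, (a)--(d) hold and $z_{I_1}=\va'$.

\emph{Error on the good event.} By (a) and (b), $X_t>0$ for $2\le t\le T/8$. At $t_1=\lceil3T/4\rceil+2$, they give $X_{t_1}\le-3\omega T/16\le-K/64$. Hence $T/8<t_0\le t_1$. Also $t_0+h\le T$, because $h\le T/384$. By (a) and (d), $|X_{t_0+j}-X_{t_0}|\le K/64$ for $j\le h$. The increments have size at most one, so
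\[
-\frac K{32}-1\le X_t\le0\qquad\text{for }t_0\le t\le t_0+h.
\]
Since $K>32$, (c) shows that the right side of \eqref{eq:protected} is positive for all $2\le t\le t_0+h$. None of these rounds is a mistake, and $u_t=\tilde u_t$ throughout them.

For $t_0\le t\le t_0+h$, every point $\vb+e_j/4$ whose coordinate $j$ is absent from the sample is thus misclassified. These points have total probability at least $(\frac13-\omega)/2\ge1/8$. Consequently,
\[
\E\err(W_\tau)\ge\frac14\cdot\frac18\cdot\frac{h+1}T\ge\frac1{32\cdot384\,\omega n}=c\,\frac{\min\{K,\sqrt n\}}n.\qedhere
\]
\end{proof}

\begin{remark}[Comparison with the saturated hinge loss]
For $\lambda=0$, the derivation of \eqref{eq:compressed} with $\Delta=0$, together with \eqref{eq:training}, gives the usual compression rate $O(\log n/n)$ for fixed $\gamma$ and every $T\ge n$. At the horizon $T=n^2$ used in \cite{ying2026}, the logistic loss instead has worst-case error $\widetilde\Theta(n^{-1/2})$ at every width $m\ge16\log^2n$. The worst-case error is therefore discontinuous at $\lambda=0$ even for fixed large $n$ and $T$.
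\end{remark}

\begin{remark}[Scope]
The lower bounds are worst-case statements, and the distribution in Theorem~\ref{thm:lower} depends on $\lambda$ and $T$. We have not optimized the logarithms or the dependence on $\gamma$ in Theorem~\ref{thm:upper}. For the logistic loss, our results place the passage from vanishing to constant error at $\log T=\sqrt m/2+O(\log n)$. They do not determine the error for $1/\lambda\ll T\lesssim n^2/\lambda$.
\end{remark}

\appendix
\section{Saturated losses do not overfit}
For completeness, we record the classical leave-one-out argument for the perceptron \cite{vapnik1998,freund1999} in the present notation.

\begin{proposition}[Long-run error under saturation]\label{prop:saturated}
Suppose $\lambda=0$, and let $c_{\min}$ be the smallest positive value of $\beta(s)/\beta(-A)$ over the finitely many possible network outputs $s$. Then, for every initialization and every distribution in $\cP$,
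\[
\lim_{t\to\infty}\E\err(W_t)\le\frac D{c_{\min}\gamma^2(n+1)}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:mass}, at most $D/(c_{\min}\gamma^2)$ rounds change the weights, so $W_t$ is eventually constant. Almost surely every index recurs infinitely often. Since $\beta(0)>0$, the limiting network classifies the whole sample correctly.

Run the algorithm on $n+1$ examples. Deleting all occurrences of $i$ from the index sequence produces a run with uniform indices on the other $n$ examples. Unless example $i$ caused an update, the two runs have the same limit, which classifies example $i$ correctly. Thus at most $D/(c_{\min}\gamma^2)$ of the $n+1$ leave-one-out predictions are wrong. Exchangeability and bounded convergence give the result.
\end{proof}

\end{document}
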